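# Hölder selections of nonconvex set-valued mappings and almost proximal mappings of $s$-lower regular functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a separable Banach space with moduli of smoothness and convexity of power types $p<q$. Let $f$ be lower semicontinuous, bounded below, and $s$-lower regular near a point of its domain, with arbitrary $s>0$. We show that, near this point and for small indices, $f$ has almost proximal mappings which are $p/q$-Hölder, although its exact proximal mapping may have no continuous selection. This follows from a selection theorem for Lipschitz set-valued mappings from a metric space of Markov type $p$ into $X$, whose values are closed and convex up to an error of order $1+s$: every sufficiently accurate $p/q$-Hölder approximate selection is close to an exact one with the same exponent. In infinite-dimensional separable $L^r$, $1<r<\infty$, $r\ne2$, the resulting exponent $\min(r,2)/\max(r,2)$ is the best possible, even for convex data and after any renorming.

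*MSC:* 49J52, 54C65, 46B20.

*Keywords:* Moreau envelope; proximal mapping; $s$-lower regular function; Hölder selection; uniformly convex space; Markov type.

## 1. Introduction

Let $X$ be a Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ a proper function, and $\kappa>1$, $\lambda>0$ two reals. The Moreau envelope of $f$ is
$$e_{\lambda,\kappa}f(x):=\inf_{y\in X}\Big(f(y)+\frac1{\kappa\lambda}\|x-y\|^\kappa\Big),$$
and the set of minimizers defines the proximal mapping $P_{\lambda,\kappa}f(x)$.

R.A. Poliquin and R.T. Rockafellar [19] studied these objects for prox-regular functions on $\mathbb R^n$, and F. Bernard, L. Thibault and N. Zlateva [4] treated prox-regular sets in uniformly convex spaces. With applications in Lebesgue spaces in mind, I. Kecis and L. Thibault [11] considered $s$-lower regular functions. For a norm with moduli of smoothness and convexity of power types $p$ and $q$, and for $s=q-1$, they proved that a localization of $P_{\lambda,q}f$ is single-valued and $1/q$-Hölder for small $\lambda$. Related results on envelopes of higher order are due to A. Kabgani and M. Ahookhosh [10].

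The theorem of [11] ties the order $s$ to the geometry of the space. It never applies to orders $s<1$, and in $L^r$ with $r>2$ it misses even some quadratic polynomials. For exact proximal points such a restriction is unavoidable (Remark 4.1). We ask what survives for arbitrary $s>0$ when a small relative error is allowed in the minimization, and which Hölder exponent is then the best.

Our main result is a selection theorem (Theorem 3.1). Its domain is a metric space of Markov type $p$. This includes every metric space when $p=1$, and every subset of a space with modulus of smoothness of power type $p$. Its range is a separable space with modulus of convexity of power type $q>p$. The values of the set-valued mapping need only be closed and convex up to an error of order $1+s$. If the mapping is Lipschitz and has a sufficiently accurate $p/q$-Hölder approximate selection, then it has an exact $p/q$-Hölder selection.

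In separable spaces with power types $p<q$, we deduce the existence of the following $p/q$-Hölder mappings:

- local almost proximal mappings of $s$-lower regular functions of every order (Theorem 4.1);
- neighborhood retractions onto bounded sets satisfying the corresponding normal cone inequality (Corollary 4.1);
- local solution mappings of qualified $\mathcal C^{1,s}$ constraint systems (Corollary 4.2).

In the other direction, in any infinite-dimensional space the exponents for selections, retractions and almost proximal mappings cannot exceed the ratio of the type and cotype indices (Theorem 5.1). The two bounds agree in $L^r$, $1<r<\infty$, $r\neq2$.

Continuous selections for nearly convex values go back to E. Michael [16], whose idea of repeated local averaging we keep. M.V. Balashov and D. Repovš [2] obtained retractions onto weakly convex sets in spaces with modulus of convexity of second order, and R. Medina [14] constructed Hölder retractions onto sufficiently flat compact convex sets. The ratio $p/q$ is familiar in the convex setting from B.O. Björnestål's estimates for metric projections [5], and from the approximation and extension of mappings between Lebesgue spaces [17,18,20].

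We use K. Ball's Markov chain method [3]. It produces one mapping for each system of weights on pairs of points, and then averages these mappings by duality. Averaging is not available in a nonconvex set. The nonlinear version of M. Mendel and A. Naor [15] assumes instead a Lipschitz barycenter map, which we do not have either. We replace duality by Brouwer's theorem. It provides a single Markov generator that serves at all scales, so that the Hölder constants of the successive corrections add up instead of multiplying. A separate argument gives norm compactness, which is needed because the values may fail to be weakly closed.

Section 2 collects the preliminaries, Section 3 proves the selection theorem, Section 4 gives the applications, and Section 5 treats optimality.

## 2. Preliminaries

Banach spaces are real. We write $B[x,r]$ for a closed ball, $\mathbb B_X$ for the closed unit ball, $\delta_S$ for the indicator function of $S$, and $\operatorname{haus}$ for the Hausdorff distance. Lipschitz and Hölder properties are meant on the whole domain of a mapping, and with respect to $\operatorname{haus}$ for set-valued mappings.

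### 2.1. $s$-lower regular functions and the Jensen property

Let $\partial_C$ and $N^C$ denote the Clarke subdifferential and normal cone.

**Definition 2.1** (*See [11]*)**.** Let $s>0$. A function $f:X\to\mathbb R\cup\{+\infty\}$ is *$s$-lower regular* with constant $c$ on an open convex set $\mathcal O$ if it is lower semicontinuous (lsc) there and
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-c(1+\|x^*\|)\|y-x\|^{1+s}\tag{2.1}$$
for all $x,y\in\mathcal O$ and $x^*\in\partial_Cf(x)$.

On a set of diameter at most $1$, this property passes to every smaller $s$. For local questions we may therefore assume $s\le1$.

**Definition 2.2.** Let $0<s\le1$ and $c\geq0$. A function $\psi:X\to\mathbb R\cup\{+\infty\}$ has the *$(s,c)$-Jensen property on $U\subset X$* if the following holds. For every finite convex combination $z=\sum t_iy_i$ of points of $U\cap\operatorname{dom}\psi$, with $\sigma:=\sum t_i\|y_i-z\|^{1+s}$, there is $y\in X$ such that
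$$\|y-z\|\le c\sigma\quad\text{and}\quad\psi(y)\le\sum t_i\psi(y_i)+c\sigma .$$
A set has this property when its indicator function does. If $U$ is not mentioned, then $U=X$.

Convex sets correspond to $c=0$.

**Lemma 2.1.** *Let $f$ be $s$-lower regular on $\mathcal O$, with $0<s\le1$ and constant $c>0$. Suppose that $8c(3r)^s\le1$, that $B[u,4r]\subset\mathcal O$, and that $f$ is bounded below on this ball. Then $f$ has the $(s,20c)$-Jensen property on $B[u,r]$.*

**Proof.** Take $z$ and $\sigma$ as in Definition 2.2. We may assume $\sigma>0$. Put $a:=\sum t_if(y_i)$ and $t_*:=8c\sigma\le2r$. For $\Lambda>0$ let
$$h:=f+\Lambda(\|\cdot-z\|-t_*)^+ .$$
Ekeland's principle gives $y\in B[z,3r]$ with $h(y)\le h(y_1)$ which minimizes $h+\|\cdot-y\|$ on that ball. Put $t:=\|y-z\|$. Since $\|y_1-z\|\le2r$ and $f$ is bounded below, we have $t<3r$ when $\Lambda$ is large.

By the Fermat rule and the sum rule for $\partial_C$, there is $x^*\in\partial_Cf(y)$ with $\|x^*+\mu\xi\|\le1$, where $\|\xi\|\le1$, $\langle\xi,y-z\rangle=t$ and $\mu\in[0,\Lambda]$. Moreover $\mu=0$ if $t<t_*$, and $\mu=\Lambda$ if $t>t_*$. Averaging (2.1) over the points $y_i$ and using $4ct^s\le1$, we obtain
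$$a\ge f(y)+(\mu-1)t-2c(2+\mu)(\sigma+t^{1+s})\ge f(y)+\mu\Big(\frac t2-2c\sigma\Big)-2t-4c\sigma .$$
The term containing $\mu$ is at least $2c\sigma\mu$. Thus $\mu=\Lambda$ is impossible for large $\Lambda$. Hence $t\le8c\sigma$, and then $f(y)\le a+20c\sigma$. □

**Lemma 2.2.** *Let $\psi$ have the $(s,c)$-Jensen property on $B[x,2R]$, and assume $A:=\{\psi\le0\}\subset B[x,R]$. Suppose that $\psi(y_0)\le-\Delta<0$ for some $y_0$, where $4c(4R)^{1+s}\le\Delta\le R$. Then:*

(a) *every $y\in B[x,2R]\cap\operatorname{dom}\psi$ lies within $12(R/\Delta)\,\psi(y)^+$ of a point of $A$;*

(b) *$A$ has the $(s,13cR/\Delta)$-Jensen property.*

**Proof.** (a) Suppose $b:=\psi(y)>0$. Put $t:=b/(b+\Delta/2)$ and $z:=(1-t)y+ty_0$. For this combination, $c\sigma\le2ct(4R)^{1+s}\le t\Delta/2$. The Jensen property gives $y'$ with
$$\psi(y')\le(1-t)b-t\Delta/2=0,\qquad\|y'-y\|\le t(4R+\Delta/2)\le12Rb/\Delta .$$

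(b) For a convex combination $z$ of points of $A$ we have $c\sigma\le R$. The point $y$ of Definition 2.2 therefore lies in $B[x,2R]$, and it satisfies $\psi(y)\le c\sigma$. Apply (a). □

### 2.2. Uniformly convex spaces and Markov chains

If the norm of $Y$ has modulus of convexity of power type $q\geq2$, then by [21] there is $c_q>0$ such that
$$\|y'\|^q\ge\|y\|^q+\langle\xi,y'-y\rangle+c_q\|y'-y\|^q\quad\text{for all }y,y'\in Y,\ \xi\in\partial(\|\cdot\|^q)(y).\tag{2.2}$$

A metric space $(M,d)$ has *Markov type* $p\ge1$ with constant $\mathsf M$ [3] if
$$\sum_{i,j}\pi_i(A^n)_{ij}\,d(x_i,x_j)^p\le\mathsf M^p\,n\sum_{i,j}\pi_iA_{ij}\,d(x_i,x_j)^p$$
for every $n\in\mathbb N$, every finite family $(x_i)$ in $M$, all positive weights $\pi_i$, and every stochastic matrix $A$ with $\pi_iA_{ij}=\pi_jA_{ji}$. Every metric space has Markov type $1$. By [18], a Banach space with an equivalent norm whose modulus of smoothness has power type $p$ has Markov type $p$. Its subsets then have it with the same constant.

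Let $V\subset M$ be finite, let $(m_{vw})_{v,w\in V}$ be symmetric and nonnegative, and let $\pi_v>0$ for $v\in V$. For $u:V\to Y$ put
$$\mathcal Lu(v):=\frac1{\pi_v}\sum_wm_{vw}\big(u(v)-u(w)\big),$$
$$|u|^q:=\sum_v\pi_v\|u(v)\|^q,\qquad[u]^q:=\sum_{v,w}m_{vw}\|u(v)-u(w)\|^q .$$
For $T>0$ let $R_T:=(I+T\mathcal L)^{-1}$, viewed as a scalar matrix. Part (c) of the next lemma is a form of Ball's Markov cotype inequality [3,15].

**Lemma 2.3.** *Assume that $M$ has Markov type $p$ and that $Y$ satisfies (2.2).*

(a) *$R_T$ is stochastic and preserves $\pi$. In particular $|R_Tu|\le|u|$.*

(b) $\displaystyle\sum_{v,w}\pi_vR_T(v,w)\,d(v,w)^p\le\mathsf M^p\,T\sum_{v,w}m_{vw}\,d(v,w)^p$.

(c) *For all $u,a:V\to Y$,* $\displaystyle\ c_qT\,[R_Tu]^q\le\sum_{v,w}\pi_vR_T(v,w)\|u(w)-a(v)\|^q$.

**Proof.** For large $\Lambda$ we have $\mathcal L=\Lambda(I-A)$, where $A$ is stochastic and $\pi_vA_{vw}=m_{vw}/\Lambda$ for $v\ne w$. Then
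$$R_T=\sum_{n\ge0}\frac{(T\Lambda)^n}{(1+T\Lambda)^{n+1}}A^n .$$
The coefficients form a probability distribution with mean $T\Lambda$. This proves (a) and (b).

For (c), put $h:=R_Tu$ and $\Gamma(v):=\pi_v^{-1}\sum_wm_{vw}\|h(v)-h(w)\|^q$. Fix $a_0\in Y$, let $\Phi:=\|\cdot-a_0\|^q$, and choose $\xi_v\in\partial\Phi(h(v))$. Since $T\mathcal Lh=u-h$, inequality (2.2) gives
$$T\mathcal L(\Phi\circ h)(v)+c_qT\,\Gamma(v)\le\langle\xi_v,u(v)-h(v)\rangle\le\Phi(u(v))-\Phi(h(v)).$$
Move the last term to the left and apply $R_T$. As $\Phi\ge0$, we get $c_qT\,R_T\Gamma\le R_T(\Phi\circ u)$. Evaluate this at $v$ with $a_0=a(v)$, multiply by $\pi_v$ and sum. □

We also need the Gale–Nikaido–Debreu lemma of equilibrium theory [7].

**Lemma 2.4.** *Let $\mathcal S$ be the simplex of probability vectors in $\mathbb R^n$, and let $z:\mathcal S\to\mathbb R^n$ be continuous with $\langle a,z(a)\rangle\le C$ for all $a\in\mathcal S$. Then there is $a\in\mathcal S$ with $z_i(a)\le C$ for every $i$.*

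**Proof.** By Brouwer's theorem, some $a$ equals the Euclidean projection of $a+z(a)$ onto $\mathcal S$. Then $\langle a',z(a)\rangle\le\langle a,z(a)\rangle$ for all $a'\in\mathcal S$. □

## 3. Hölder selections of nonconvex set-valued mappings

**Theorem 3.1.** *Let $M$ be a metric space of Markov type $p\ge1$ with constant $\mathsf M$. Let $Y$ be a separable Banach space with an equivalent norm whose modulus of convexity has power type $q\ge2$. Let $0<s\le1$, and suppose that*
$$\theta:=p/q<\beta\le1 .$$
*There are $\varepsilon_*,C_*>0$, depending only on $p,q,s,\beta,\mathsf M$ and $Y$, with the following property.*

*Let $F:M\rightrightarrows Y$ be $\beta$-Hölder, with nonempty closed values having the $(s,c)$-Jensen property. Let $g:M\to Y$ be $\theta$-Hölder, and let $\rho>0$ satisfy*
$$\operatorname{dist}(g(x),F(x))\le\rho\ \text{ for all }x\in M,\qquad c\rho^s\le\varepsilon_* .$$
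*Then there is a $\theta$-Hölder mapping $h:M\to Y$ such that $h(x)\in F(x)$ and $\|h(x)-g(x)\|\le C_*\rho$ for all $x\in M$.*

The threshold $\varepsilon_*$ does not depend on the Hölder constants of $F$ and $g$. Some smallness assumption is necessary, as the two-valued square root on the unit circle shows.

**Proof.** Renorming changes $c$ and $\rho$ by bounded factors, so we assume (2.2). Dividing $F$ and $g$ by $4\rho$ reduces matters to $\rho=1/4$ and replaces $c$ by $c(4\rho)^s$. It is therefore enough to treat $\rho=1/4$ and small $c$. Multiplying $d$ by a large number preserves $\mathsf M$ and makes the Hölder constants of $F$ and $g$ at most any prescribed $\nu\in\,]0,1]$.

The constants $C$ and $K$ below depend only on $p,q,s,\beta,\mathsf M$ and $Y$. The numbers $c$ and $\nu$ will be taken small in terms of the same data.

Choose $\gamma>\theta$ so close to $\theta$ that
$$\gamma<\beta,\qquad\gamma\le\theta(1+s),\qquad\gamma+(1-\theta)\gamma/\beta\le1 .\tag{3.1}$$
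This is possible because all three inequalities are strict at $\gamma=\theta$. Choose $\tau\in\,]p,q\gamma[$ and put
$$\eta_k:=2^{-k\gamma},\qquad T_k:=2^{-k\tau}\qquad(k\ge0).$$
Note that $\tau>1>\gamma$ and $\eta_{k+1}\ge\eta_k/2$.

**Step 1. Correction mappings.** Fix a dense sequence $(z_i)$ in $Y$ and a continuous function $\chi:[0,\infty[\,\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty[$. For $k\ge1$, $x\in M$ and $y\in Y$, define
$$b_i^k(x,y):=\chi\Big(\frac{\|z_i-y\|}{4\eta_k}\Big)\,\chi\Big(\frac{16\operatorname{dist}(z_i,F(x))}{\eta_k}\Big),\qquad\omega_i^k:=b_i^k\prod_{j<i}(1-b_j^k).$$
These weights favor the earliest suitable index, a device familiar from embeddings of separable metric spaces into $c_0$ [1]. If $b_j^k=1$ at a point, then at that point $\omega_i^k=0$ for $i>j$ and $\sum_{i\le j}\omega_i^k=1$. If $\operatorname{dist}(y,F(x))<3\eta_k$, then some $b_j^k(x,\cdot)$ equals $1$ on a neighborhood of $y$. Hence
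$$E_k(x,y):=\chi\Big(\frac{\operatorname{dist}(y,F(x))}{\eta_k}\Big)\sum_i\omega_i^k(x,y)\,(z_i-y)$$
is continuous in $y\in Y$, and $\|E_k(x,y)\|\le8\eta_k$.

**Step 2. One generator for all scales.** Fix a nonempty finite set $V\subset M$ and $N\in\mathbb N$. Let $a$ be a probability vector indexed by the two-point subsets of $V$ together with the points of $V$. Put $m_{vv}:=0$ and
$$m_{vw}:=\frac{a_{\{v,w\}}}{d(v,w)^p}\quad(v\neq w),\qquad\pi_v:=a_v+\frac1{\operatorname{card}V}.$$
Then $\sum_v\pi_v\le2$ and $\sum_{v,w}m_{vw}d(v,w)^p\le2$. With the notation of Section 2.2, write $R_k:=R_{T_k}$ and define on $V$
$$h_0:=R_0g,\qquad e_k(v):=E_k(v,h_{k-1}(v)),\qquad h_k:=R_k(h_{k-1}+e_k)\quad(1\le k\le N).$$
All these objects depend continuously on $a$.

Since $\|g(v)-g(w)\|^q\le d(v,w)^p$, Lemma 2.3 gives $[h_0]\le C$. By convexity of $\|\cdot\|^q$ and Lemma 2.3(b), we also have $|\mathcal Lh_0|=|g-h_0|\le C$. For $k\ge1$ we have $|e_k|\le C\eta_k$ and
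$$\mathcal Lh_k=R_k\mathcal Lh_{k-1}+T_k^{-1}(I-R_k)e_k .$$
Because $\tau>\gamma$, it follows that
$$|\mathcal Lh_k|\le C\sum_{j\le k}\eta_j/T_j\le C\eta_k/T_k .$$
Moreover $h_k-h_{k-1}=R_k(e_k-T_k\mathcal Lh_{k-1})$. Lemma 2.3(c), with zero centers, yields
$$[h_k-h_{k-1}]\le CT_k^{-1/q}\eta_k=C\,2^{-k(\gamma-\tau/q)} .$$
These bounds are summable in $k$. By Minkowski's inequality,
$$\sum_{\{v,w\}}a_{\{v,w\}}\max_{k\le N}\frac{\|h_k(v)-h_k(w)\|^q}{d(v,w)^p}\le C .$$
Since $a_v\le\pi_v$ and $\tau>p$, Lemma 2.3(b) also gives
$$\sum_va_v\max_{k\le N}\Big(2^{kp}\sum_wR_k(v,w)d(v,w)^p\Big)\le2\mathsf M^p\sum_{k\ge0}2^{k(p-\tau)}\le C .$$

Add the last two inequalities and apply Lemma 2.4. We obtain one vector $a$ such that, for all $k\le N$ and $v,w\in V$,
$$\|h_k(v)-h_k(w)\|\le K\,d(v,w)^\theta,\tag{3.2}$$
$$\sum_{w'}R_k(v,w')\,d(v,w')^t\le(K2^{-k})^t\qquad(0<t\le p).\tag{3.3}$$
Here $K\ge1$, and the case $t<p$ follows from the case $t=p$ by Jensen's inequality. We fix such a vector $a$ for every pair $(V,N)$.

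**Step 3. The iterates approach $F$.** We claim that, if $c$ and $\nu$ are small, then
$$\operatorname{dist}(h_k(v),F(v))\le\eta_{k+1}\qquad(v\in V,\ k\le N).\tag{3.4}$$
For $k=0$ this follows from $\|h_0(v)-g(v)\|\le\nu K$ and $\rho=1/4$.

Assume (3.4) for $k-1$, and fix $v\in V$. Choose $w$ at random with law $R_k(v,\cdot)$, and then choose $\zeta=z_i$ with probability $\omega_i^k(w,h_{k-1}(w))$. By the induction hypothesis, $\zeta$ is well defined, takes finitely many values, and satisfies $\mathbb E\zeta=h_k(v)$. By Step 1 and (3.2),
$$\|\zeta-h_{k-1}(v)\|\le8\eta_k+Kd(v,w)^\theta,\qquad\operatorname{dist}(\zeta,F(v))\le\eta_k/8+\nu\,d(v,w)^\beta .\tag{3.5}$$
For each value of $\zeta$, choose $\zeta'\in F(v)$ with $\|\zeta'-\zeta\|\le\operatorname{dist}(\zeta,F(v))+\eta_k/8$. If $\nu K\le1/8$, then (3.3) and $\gamma<\beta$ give
$$\mathbb E\|\zeta'-\zeta\|\le3\eta_k/8 .$$

Since $h_{k-1}(v)$ is within $\eta_k$ of $F(v)$, we also have
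$$\|\zeta'-h_{k-1}(v)\|\le2\|\zeta-h_{k-1}(v)\|+2\eta_k\le18\eta_k+2Kd(v,w)^\theta .$$
As $\theta(1+s)\le p$, inequality (3.3) implies
$$\big(\mathbb E\|\zeta'-\mathbb E\zeta'\|^{1+s}\big)^{1/(1+s)}\le40K^2\,2^{-k\theta}.$$
The Jensen property of $F(v)$ and (3.1) now give
$$\operatorname{dist}(\mathbb E\zeta',F(v))\le c(40K^2)^2\eta_k\le\eta_k/8$$
for small $c$. Thus $\operatorname{dist}(h_k(v),F(v))\le\eta_k/2$, which proves (3.4).

From (3.3) and (3.5) we also record
$$\|h_k(v)-h_{k-1}(v)\|\le9K^2\,2^{-k\theta}.\tag{3.6}$$

**Step 4. Compactness.** Put $r_k:=A\,2^{-k\gamma/\beta}$, where the large constant $A$ is chosen below, before $\nu$. We construct finite sets $Q_k(x)\subset Y$, for $x\in M$ and $k\geq0$, which do not depend on $(V,N)$ and satisfy
$$\operatorname{dist}(h_k(v),Q_k(x))\le\eta_{k+1}\quad\text{whenever }v\in V,\ d(v,x)\le r_k,\ k\le N.\tag{3.7}$$
For $k=0$ we may take $Q_0(x):=\{g(x)\}$, provided $\nu(K+A^\theta)\le1/2$.

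Suppose that $Q_{k-1}(x)$ is constructed. For every $y\in Q_{k-1}(x)$ with $\operatorname{dist}(y,F(x))<3\eta_k$, choose an index $j(y)$ such that
$$\|z_{j(y)}-y\|<3\eta_k,\qquad\operatorname{dist}(z_{j(y)},F(x))\le\eta_k/32 .$$
Let $n\ge1$ bound these finitely many indices, and put $\Pi:=\operatorname{co}\{z_1,\dots,z_n\}$.

Let $w\in V$ with $d(w,x)\le r_{k-1}$. For small $\nu$,
$$\operatorname{haus}(F(w),F(x))\le2\nu A^\beta\eta_k\le\eta_k/32 .$$
Some $y\in Q_{k-1}(x)$ lies within $\eta_k$ of $h_{k-1}(w)$. By (3.4), it satisfies $\operatorname{dist}(y,F(x))<3\eta_k$. Consequently $b^k_{j(y)}(w,h_{k-1}(w))=1$, and Step 1 shows that
$$u(w):=h_{k-1}(w)+e_k(w)\in\Pi .$$

Now let $v\in V$ with $d(v,x)\le r_k$, and put $t_k:=r_{k-1}-r_k=A'\,2^{-k\gamma/\beta}$, where $A':=A(2^{\gamma/\beta}-1)$. With $u:=h_{k-1}+e_k$ on all of $V$, we have $h_k(v)=\sum_wR_k(v,w)u(w)$. In this sum, replace $u(w)$ by $u(v)$ whenever $d(v,w)>t_k$. The result lies in $\Pi$. By (3.2), (3.3) with $t=1$, and (3.1),
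$$\begin{aligned}\operatorname{dist}(h_k(v),\Pi)&\le\sum_{w:\,d(v,w)>t_k}R_k(v,w)\big(Kd(v,w)^\theta+16\eta_k\big)\\&\le K2^{-k}\big(Kt_k^{\theta-1}+16\eta_kt_k^{-1}\big)\le\Big(K^2(A')^{\theta-1}+\frac{16K}{A'}\Big)\eta_k .\end{aligned}$$
Choose $A$ so that the last expression is at most $\eta_k/4$. Any finite $\eta_k/4$-net $Q_k(x)$ of the compact set $\Pi$ then satisfies (3.7).

**Step 5. Passage to the limit.** Denote by $h^{V,N}$ the last iterate $h_N$ associated with $(V,N)$. Direct these pairs by inclusion in $V$ and by size in $N$, and take an ultrafilter containing all tails.

Fix $x\in M$ and $k\geq0$. If $x\in V$ and $N\ge k$, then (3.6) and (3.7) place $h^{V,N}(x)$ within $C2^{-k\theta}$ of the fixed finite set $Q_k(x)$. Hence $h^{V,N}(x)$ is Cauchy along the ultrafilter, and converges in norm to some $h(x)$.

By (3.2), $h$ is $\theta$-Hölder. By (3.4) and the closedness of $F(x)$, we have $h(x)\in F(x)$. Finally, (3.6) and $\|h_0(x)-g(x)\|\le K$ give $\|h(x)-g(x)\|\le C$. □

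Taking $c=0$ and $g=0$, we obtain the convex case.

**Corollary 3.1.** *Let $M$ and $Y$ be as in Theorem 3.1, with $p<q$. Every Lipschitz mapping $F:M\rightrightarrows Y$ whose values are closed, convex and meet a fixed ball has a $p/q$-Hölder selection.*

## 4. Retractions and almost proximal mappings

We first select points which almost realize a distance.

**Proposition 4.1.** *Let $M$ and $Y$ be as in Theorem 3.1, with $M$ bounded and $p<q$. Let $g:M\to Y$ be Lipschitz, and let $\Sigma:M\rightrightarrows Y$ have closed values. Assume that there are $s\in\,]0,1]$ and $c,r,L>0$ such that, for all $x,x'\in M$:*

(i) *$\Sigma(x)$ has the $(s,c)$-Jensen property on $B[g(x),r]$;*

(ii) *$\operatorname{dist}(y,\Sigma(x))\le L\,d(x,x')$ for all $y\in\Sigma(x')\cap B[g(x'),r]$.*

*For each $\varepsilon\in\,]0,1]$ there is $\rho>0$, depending only on $\varepsilon,s,c,r,p,q,\mathsf M$ and $Y$, with the following property. If $\ell(x):=\operatorname{dist}(g(x),\Sigma(x))\le\rho$ on $M$, then $\Sigma$ has a $p/q$-Hölder selection $h$ with $\|h(x)-g(x)\|\le(1+\varepsilon)\ell(x)$ for all $x\in M$.*

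**Proof.** Take $\rho\le r/4$ and put
$$\psi_x:=\delta_{\Sigma(x)}+\|\cdot-g(x)\|-(1+\varepsilon)\ell(x),\qquad F(x):=\{\psi_x\le0\}.$$
The sets $F(x)$ are nonempty and closed, and $F(x)=\{g(x)\}$ if $\ell(x)=0$. The function $\psi_x$ has the $(s,c)$-Jensen property on $B[g(x),r]$. If $\ell(x)>0$ and $\rho$ is small, Lemma 2.2 applies with $R=2\ell(x)$ and $\Delta=\varepsilon\ell(x)/2$. Thus every $F(x)$ has the $(s,52c/\varepsilon)$-Jensen property.

Enlarge $L$ so that $g$ is $L$-Lipschitz and the inequality in (ii) is strict for $x\ne x'$. Then $\ell$ is $2L$-Lipschitz. Let $y\in F(x')$ and $t:=d(x,x')>0$. Choose $y'\in\Sigma(x)$ with $\|y'-y\|\le Lt$, so that $\psi_x(y')\le6Lt$.

If $3Lt\le\ell(x)$, then $y'\in B[g(x),4\ell(x)]$, and Lemma 2.2(a) gives $\operatorname{dist}(y',F(x))\le288Lt/\varepsilon$. Otherwise $\operatorname{dist}(y',F(x))\le4\ell(x)+6Lt\le18Lt$. So $F$ is Lipschitz. Since $\operatorname{dist}(g(x),F(x))\le\rho$, Theorem 3.1 applies with $\beta=1$ when $\rho$ is small. □

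We will use the following hypothesis.

**(H)** *$X$ is a separable Banach space. It has an equivalent norm with modulus of convexity of power type $q$, and an equivalent norm with modulus of smoothness of power type $p<q$.*

By a recent theorem [9], the two norms may be taken equal, but we do not need this. Distances and envelopes below are computed in the given norm of $X$, which need be neither smooth nor strictly convex.

**Corollary 4.1.** *Assume* (H). *Let $S\subset X$ be nonempty, closed and bounded, and suppose that for some $s\in\,]0,1]$ and $c>0$,*
$$\langle x^*,y-x\rangle\le c\|x^*\|\,\|y-x\|^{1+s}\quad\text{for all }x,y\in S,\ x^*\in N^C(S,x).$$
*For every $\varepsilon\in\,]0,1]$ there are $\rho>0$ and a $p/q$-Hölder retraction $h$ of $\{\operatorname{dist}(\cdot,S)\le\rho\}$ onto $S$ such that $\|h(x)-x\|\le(1+\varepsilon)\operatorname{dist}(x,S)$.*

**Proof.** The function $\delta_S$ is $s$-lower regular on $X$. By Lemma 2.1, Proposition 4.1 applies with $g(x)=x$ and $\Sigma\equiv S$. □

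The next corollary concerns the constraint systems behind the convexly composite functions of [11].

**Corollary 4.2.** *Let $Y$ be as in Theorem 3.1, and let $Z$ be a Banach space of Markov type $p<q$ (the value $p=1$ is always allowed). Let $G:Y\to Z$ be of class $\mathcal C^{1,s}$ near $\bar y$, with $0<s\le1$. Let $D\subset Z$ be closed and convex, with $G(\bar y)\in D$ and*
$$0\in\operatorname{int}\big(G(\bar y)+G'(\bar y)Y-D\big).$$
*Then, on a neighborhood of $0$ in $Z$, there is a $p/q$-Hölder mapping $h$ with $G(h(u))\in u+D$ and $\|h(u)-\bar y\|=O(\|u\|)$.*

**Proof.** Let $\Sigma(u)$ be the set of solutions of $G(y)\in u+D$ in a small closed ball around $\bar y$. Robinson's stability theorem [6, Theorem 2.87] gives $L,r>0$ such that
$$\operatorname{dist}(y,\Sigma(u))\le L\operatorname{dist}(G(y)-u,D)\quad\text{for }\|y-\bar y\|\le r,\ \|u\|\le r .$$
With $g\equiv\bar y$, this yields (ii) and $\ell(u)\le L\|u\|$. For a convex combination $z=\sum t_iy_i$ of points of $\Sigma(u)\cap B[\bar y,r]$, Taylor's formula at $z$ gives $\|G(z)-\sum t_iG(y_i)\|\le C\sigma$. Since $D$ is convex, $\operatorname{dist}(z,\Sigma(u))\le LC\sigma$, and (i) follows. Apply Proposition 4.1 on a small ball of $Z$. □

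We now turn to functions. We measure the error in the minimization against
$$\Theta_\lambda(x):=e_{\lambda,\kappa}f(x)-e_{2\lambda,\kappa}f(x)+\lambda^{1/(\kappa-1)} .$$
This is the natural scale of the regularization. It is of order $\lambda^{1/(\kappa-1)}$ when $f$ is Lipschitz. When $f$ is lsc and bounded below, it tends to $0$ with $\lambda$ at every point of $\operatorname{dom}f$.

**Theorem 4.1.** *Assume* (H). *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc, bounded below, and $s$-lower regular near $u_0\in\operatorname{dom}f$ for some $s>0$. Let $\kappa>1$ and $\varepsilon\in\,]0,1]$. Then there are $r_0,\lambda_0>0$ such that, for every $\lambda\in\,]0,\lambda_0]$, some $p/q$-Hölder mapping $P:B[u_0,r_0]\to X$ satisfies*
$$f(Px)+\frac1{\kappa\lambda}\|x-Px\|^\kappa\le e_{\lambda,\kappa}f(x)+\varepsilon\,\Theta_\lambda(x)\quad\text{for all }x\in B[u_0,r_0].\tag{4.1}$$

The Hölder constant may depend on $\lambda$ and $\varepsilon$. As in [11], the global assumptions on $f$ can be arranged by adding the indicator function of a small closed ball around $u_0$.

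**Proof.** We may assume $s\le1$. By Lemma 2.1, $f$ has the $(s,c_1)$-Jensen property on some ball $B[u_0,r]$. Put
$$\ell(x):=(\lambda\Theta_\lambda(x))^{1/\kappa},\qquad\varphi_x(y):=f(y)+\frac{\|x-y\|^\kappa}{\kappa\lambda}-e_{\lambda,\kappa}f(x)-\varepsilon\Theta_\lambda(x).$$
The set $F(x):=\{\varphi_x\le0\}$ is nonempty and closed. We must find a $p/q$-Hölder selection of $F$.

**Step 1. Size of the values.** We have
$$\lambda^{\kappa/(\kappa-1)}\le\ell(x)^\kappa\le\lambda\big(f(u_0)-\inf f\big)+\|x-u_0\|^\kappa+\lambda^{\kappa/(\kappa-1)} .$$
Hence $\ell(x)\le\Theta_\lambda(x)$. Moreover, $\ell$ can be made uniformly as small as we wish on $B[u_0,r_0]$, for all $\lambda\le\lambda_0$, by taking $r_0$ and $\lambda_0$ small. If $y\in F(x)$, the definition of $e_{2\lambda,\kappa}f$ gives
$$\frac{\|x-y\|^\kappa}{2\kappa\lambda}\le e_{\lambda,\kappa}f(x)+\varepsilon\Theta_\lambda(x)-e_{2\lambda,\kappa}f(x)\le2\Theta_\lambda(x).$$
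Since $4\kappa\le4^\kappa$, it follows that $F(x)\subset B[x,4\ell(x)]$.

**Step 2. The Jensen property.** Let $\psi_x:=(\ell(x)/\Theta_\lambda(x))\,\varphi_x$. On $B[x,9\ell(x)]$, the convex kernel $\|x-\cdot\|^\kappa/(\kappa\lambda)$ is Lipschitz with constant $9^{\kappa-1}\Theta_\lambda(x)/\ell(x)$. For small $r_0$ and $\lambda_0$ we have $B[x,8\ell(x)]\subset B[u_0,r]$ and $c_1(16\ell(x))^{1+s}\le\ell(x)$. Therefore $\psi_x$ has the $(s,c_2)$-Jensen property on $B[x,8\ell(x)]$, with $c_2:=c_1(1+9^{\kappa-1})$.

Since $\inf\psi_x=-\varepsilon\ell(x)$, Lemma 2.2 applies with $R=4\ell(x)$ and $\Delta=\varepsilon\ell(x)/2$, after decreasing $r_0$ and $\lambda_0$. Thus $F(x)$ has the $(s,104c_2/\varepsilon)$-Jensen property. This constant does not depend on $x$ or $\lambda$.

**Step 3. The Lipschitz property.** Fix $\lambda$. The two envelopes are Lipschitz on bounded sets [11, Theorem 3.1(b)]. Hence there is $L$ such that $\psi_x(y)\le L\|x-x'\|$ for all $x,x'\in B[u_0,r_0]$ and $y\in F(x')$.

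On this ball, $\ell$ is uniformly continuous and bounded away from $0$. So $F(x')\subset B[x,8\ell(x)]$ whenever $\|x-x'\|$ is below a fixed threshold. For such pairs, Lemma 2.2(a) gives
$$\operatorname{haus}(F(x),F(x'))\le96L\|x-x'\|/\varepsilon .$$
By subdivision of segments, $F$ is Lipschitz on the whole ball.

Finally, $\operatorname{dist}(x,F(x))\le4\ell(x)$. The threshold in Theorem 3.1 does not depend on the Lipschitz constant of $F$. That theorem therefore applies, with $g(x)=x$ and $\beta=1$, for all $\lambda\le\lambda_0$, once $r_0$ and $\lambda_0$ are small. □

**Remark 4.1.** One cannot take $\varepsilon=0$. Equip $\mathbb R^2$ with the $\ell^r$ norm, let $0<s\le1$ with $1+s<r$, and let
$$f(y):=y_1-|y_2|^{1+s}+\delta_{\mathbb B}(y).$$
This function is $\mathcal C^{1,s}$ near $0$. For $r>2$ and $s=1$ it is a polynomial there. For $x$ near $0$ and small $\lambda$, its proximal points are interior to $\mathbb B$.

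By reflection, every proximal point $y$ of $x$ satisfies $x_2y_2\ge0$. A continuous selection would therefore give a proximal point $(y_1,0)$ of $x=0$. Stationarity forces $y_1\ne0$. But moving to $(y_1,t)$ increases the kernel by $O(|t|^r)$ and decreases $f$ by $|t|^{1+s}$, a contradiction.

## 5. Optimality of the exponent

For an infinite-dimensional Banach space $X$, let $p_X\in[1,2]$ be the supremum of its Rademacher types and $q_X\in[2,\infty]$ the infimum of its cotypes. By the Maurey–Pisier theorem [13], $X$ contains $2$-isomorphic copies of $\ell_{p_X}^n$ and $\ell_{q_X}^n$ for every $n$. Its closed subspaces of finite codimension have the same indices.

The following proof uses discrete cubes, in the manner of P. Enflo [8]. Compare the lower bounds for approximation and extension in [17,20].

**Theorem 5.1.** *Let $X$ and $Y$ be infinite-dimensional Banach spaces.*

(a) *There are a set $M\subset\mathbb B_X$ and a Lipschitz mapping $F:M\rightrightarrows\mathbb B_Y$, with nonempty compact convex values, which has no $\theta$-Hölder selection for any $\theta>p_X/q_Y$.*

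(b) *There is a closed subspace $Z\subset X$ with the following property. For every $\rho>0$ and $\theta>p_X/q_X$, no mapping*
$$P:\{x\in\mathbb B_X:\operatorname{dist}(x,Z)\le\rho\}\to Z\quad\text{with}\quad\|Px-x\|\le1/16$$
*is $\theta$-Hölder.*

**Proof.** Let $\Omega_n:=\{-1,1\}^n$. Suppose that $a:\Omega_n\to\mathbb R^n$ satisfies $\langle v,a(v)\rangle\ge n/2$ for all $v$. Then, for some $i$, the mean of $v_ia_i(v)$ over $\Omega_n$ is at least $1/2$. Pairing the points which differ only in coordinate $i$, we find
$$v,v'\in\Omega_n\text{ differing in one coordinate, with }\|a(v)-a(v')\|_\infty\ge1 .\tag{5.1}$$

Put $p:=p_X$. Mazur's construction of basic sequences and the Maurey–Pisier theorem give a finite-dimensional decomposition $(H_j)$ of a closed subspace of $X$, with coordinate projections of norm at most $4$, in which $H_{2n-1}$ and $H_{2n}$ are $2$-isomorphic to $\ell_p^n$ and $\ell_{q_X}^n$. Choose linear bijections $U_n:\mathbb R^n\to H_{2n-1}$ with
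$$\tfrac12n^{-1/p}\|a\|_p\le\|U_na\|\le n^{-1/p}\|a\|_p .$$
For a pair as in (5.1), we have $\|U_nv-U_nv'\|\le2n^{-1/p}$.

(a) Put $q:=q_Y$, and choose linear mappings $W_n:\mathbb R^n\to Y$ with
$$\tfrac12n^{-1/q}\|a\|_q\le\|W_na\|\le n^{-1/q}\|a\|_q .\tag{5.2}$$
Let $M:=\bigcup_nU_n(\Omega_n)$ and
$$F(U_nv):=\{W_na:\ a\in[-1,1]^n,\ \langle v,a\rangle\ge n/2\}.$$
Suppose that $v,v'\in\Omega_n$ differ in $k$ coordinates. Moving a vector $a$ admissible for $v$ toward $v'$ by the fraction $\min(1,4k/n)$ makes it admissible for $v'$. Hence
$$\operatorname{haus}(F(U_nv),F(U_nv'))\le8k/n\le8\|U_nv-U_nv'\| .$$
Points of different cubes are at distance at least $1/8$, so $F$ is Lipschitz on $M$. By (5.1), a $\theta$-Hölder selection would give $n^{-1/q}\le Cn^{-\theta/p}$ for all $n$. Thus $\theta\le p/q$.

(b) Put $q:=q_X$, choose $W_n:\mathbb R^n\to H_{2n}$ satisfying (5.2), and let $\varepsilon_n:=1/\log(n+1)$. Let $Z$ be the closed span of the ranges of the mappings $U_n+\varepsilon_nW_n$. For $v\in\Omega_n$ we have $U_nv\in\mathbb B_X$ and $\operatorname{dist}(U_nv,Z)\le\varepsilon_n$. So $U_nv$ belongs to the domain of $P$ when $n$ is large.

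The components of $P(U_nv)$ in $H_{2n-1}$ and $H_{2n}$ are $U_na(v)$ and $\varepsilon_nW_na(v)$, for one and the same $a(v)\in\mathbb R^n$. The first component gives
$$\tfrac12n^{-1/p}\|a(v)-v\|_p\le4\|P(U_nv)-U_nv\|\le\tfrac14 .$$
Hence $\|a(v)-v\|_1\le n/2$ and $\langle v,a(v)\rangle\ge n/2$. For the pair in (5.1), the second component gives
$$4\|P(U_nv)-P(U_nv')\|\ge\tfrac12\varepsilon_nn^{-1/q}.$$
If $P$ is $\theta$-Hölder, then $\varepsilon_nn^{-1/q}\le Cn^{-\theta/p}$ for all large $n$. Thus $\theta\le p/q$. □

**Corollary 5.1.** *Let $X$ be an infinite-dimensional separable space $L^r$, with $1<r<\infty$ and $r\ne2$, endowed with any equivalent norm. The largest Hölder exponent for which the conclusion of Theorem 4.1 holds in $X$ is*
$$\frac{\min(r,2)}{\max(r,2)} .$$
*The same is true of Corollary 4.1. In an infinite-dimensional separable superreflexive Banach lattice $X$, the supremum of the admissible exponents in both results is $p_X/q_X$.*

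**Proof.** The space $L^r$ satisfies (H) with $p=p_X=\min(r,2)$ and $q=q_X=\max(r,2)$. A lattice as in the statement satisfies (H) for all $1<p<p_X$ and $q>q_X$, by [12, Section 1.f]. It remains to exclude exponents above $p_X/q_X$.

Let $Z$ be as in Theorem 5.1(b). For $x\in\mathbb B_X$ we have $\operatorname{dist}(x,\mathbb B_Z)\le2\operatorname{dist}(x,Z)$. Any Hölder retraction of a uniform neighborhood of $\mathbb B_Z$ onto $\mathbb B_Z$ therefore restricts, for small $\rho$, to a mapping of the kind considered in that theorem.

For $f=\delta_Z$ and $u_0=0$, inequality (4.1) says that $Px\in Z$ and
$$\|x-Px\|^\kappa\le(1+\varepsilon/2)\operatorname{dist}(x,Z)^\kappa+\varepsilon\kappa\lambda^{\kappa/(\kappa-1)} .$$
For small $\lambda$ and $\rho$, the mapping $x\mapsto P(r_0x)/r_0$ is again of that kind. □

**Remark 5.1.** Theorem 5.1(a) shows likewise that the exponent in Theorem 3.1 is the best possible for mappings from subsets of $L^r[0,1]$ into $L^t[0,1]$, whenever $1<r,t<\infty$ and $\min(r,2)<\max(t,2)$. When $p=q=2$, replacing $q$ by a larger number shows that our existence results hold with every exponent below $1$. For a general infinite-dimensional space satisfying (H), we have only placed the best exponent between $p/q$ and $p_X/q_X$.

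## References

[1] I. Aharoni, Every separable metric space is Lipschitz equivalent to a subset of $c_0^+$, Israel J. Math. 19 (1974) 284–291.

[2] M.V. Balashov, D. Repovš, Weakly convex sets and modulus of nonconvexity, J. Math. Anal. Appl. 371 (2010) 113–127.

[3] K. Ball, Markov chains, Riesz transforms and Lipschitz maps, Geom. Funct. Anal. 2 (1992) 137–172.

[4] F. Bernard, L. Thibault, N. Zlateva, Characterizations of prox-regular sets in uniformly convex Banach spaces, J. Convex Anal. 13 (2006) 525–559.

[5] B.O. Björnestål, Local Lipschitz continuity of the metric projection operator, Banach Center Publ. 4 (1979) 43–53.

[6] J.F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[7] G. Debreu, Market equilibrium, Proc. Natl. Acad. Sci. USA 42 (1956) 876–878.

[8] P. Enflo, On the nonexistence of uniform homeomorphisms between $L_p$-spaces, Ark. Mat. 8 (1969) 103–105.

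[9] Z. Fang, T. Hu, M. Bao, Q. Liu, A martingale proof of simultaneous convex and smooth renorming, arXiv:2611.30792.

[10] A. Kabgani, M. Ahookhosh, Moreau envelope and proximal-point methods under the lens of high-order regularization, arXiv:2503.04577.

[11] I. Kecis, L. Thibault, Moreau envelopes of $s$-lower regular functions, Nonlinear Anal. 127 (2015) 157–181.

[12] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II, Springer, Berlin, 1979.

[13] B. Maurey, G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Math. 58 (1976) 45–90.

[14] R. Medina, Compact Hölder retractions and nearest point maps, arXiv:2205.12708.

[15] M. Mendel, A. Naor, Spectral calculus and Lipschitz extension for barycentric metric spaces, Anal. Geom. Metr. Spaces 1 (2013) 163–199.

[16] E. Michael, Paraconvex sets, Math. Scand. 7 (1959) 372–376.

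[17] A. Naor, A phase transition phenomenon between the isometric and isomorphic extension problems for Hölder functions between $L_p$ spaces, Mathematika 48 (2001) 253–271.

[18] A. Naor, Y. Peres, O. Schramm, S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, Duke Math. J. 134 (2006) 165–197.

[19] R.A. Poliquin, R.T. Rockafellar, Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996) 1805–1838.

[20] I.G. Tsar'kov, Smoothing of uniformly continuous mappings in $L_p$ spaces, Math. Notes 54 (1993) 957–967.

[21] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991) 1127–1138.
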